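# Discount Ladder Diffusion for Off-Policy Evaluation with Optimal Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator of a policy's discounted future that is trained by bootstrapping inherits the errors of its earlier fits. With $c$ calls to a frozen one-step model per training target, Bellman Recursion Diffusion (BRD) bounds the resulting amplification by $n=1/((1-\gamma)c)$. We reduce it to order $\sqrt n$ when fitting error is measured by Hellinger distance or by the square root of the excess denoising loss. Our method, the **discount ladder**, doubles the generator's horizon at each of about $\log_2 n$ fits, using two generator calls per target on average. The fits need only be accurate on average over one fixed covering distribution of roots, a condition under which BRD can amplify error by order $n^{3/2}$. We also determine the best amplification among all training schemes with $c$ model calls and $b\ge1$ generator calls per target. It is of order $\min\{n,\sqrt{nb/(b-1)}\}$. Thus one generator call forces the linear rate, two attain the square root, and further calls improve only the constant.

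## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a policy that did not collect the available data. One approach learns a generator of the policy's discounted future and averages the rewards of its samples (Janner et al., 2020; Farebrother et al., 2025). Such a generator is usually trained on its own earlier predictions, so the errors of successive fits accumulate.

BRD (Anonymous, 2027) limits this accumulation by simulating the first $m$ steps of each target in a frozen model. Its main guarantee, Theorem 3.5 of that paper, multiplies fitting error by $n=1/(1-\gamma^m)$. It needs either fits that are accurate at every state-action pair or a bound on the residual of the final generator. In terms of the excess denoising loss $\mathcal L$, the generator's error is at most $n\sqrt{\mathcal L/2}$.

A better dependence is known for full rollouts. Squared Hellinger errors add along a trajectory, up to a constant, so the distance grows as the square root of its length (Foster et al., 2024a,b; Wang et al., 2025). But a rollout makes a horizon's worth of calls per sample. Nor can the argument simply be repeated over a sequence of fits, because its constant would be paid at each one.

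We show that bootstrapping attains the square-root rate with a bounded expected number of calls per target. Our contributions are:

- **Method.** The discount ladder repeatedly distills a geometric composition of the current generator. The composition identity is due to Janner et al. (2020).
- **Guarantee.** We prove an OPE bound with generative error $O(\sqrt{n\mathcal L})$ and no uniform accuracy assumption (Theorem 3.3). It rests on a Hellinger chain rule for three laws in which inherited error has coefficient one (Theorem 3.2).
- **Optimality.** We give matching upper and lower bounds in both call budgets, over arbitrary target constructions (Theorem 4.1). We also identify the leading constant for large $b$ (Proposition 4.2) and separate the ladder from BRD on a common training distribution (Proposition 4.3).

**Table 1: Worst-case generator error** in total variation at the same model budget, before saturation at a constant.

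| Accuracy of each fit | BRD | Ladder, $b=2$ | Every scheme |
|---|---|---|---|
| Total variation $\varepsilon$, uniform | $\Theta(n\varepsilon)$ | $O(n\varepsilon)$ | $\Omega(n\varepsilon)$ |
| Hellinger $\delta$, uniform | $\Theta(n\delta)$ | $O(\sqrt n\,\delta)$ | $\Omega(\sqrt n\,\delta)$ |
| Hellinger $\delta$, on training roots | $\Omega(n^{3/2}\delta)$ | $O(\sqrt n\,\delta)$ | $\Omega(\sqrt n\,\delta)$ |

## 2 Preliminaries

**Markov decision processes.** All spaces are standard Borel. The MDP has states $\mathcal S$, actions $\mathcal A$, dynamics $P^\star$, discount $\gamma\in(0,1)$, and reward $r(s,a,s')$ with $|r|\le R$. Put $H:=1/(1-\gamma)$. A *root* is a pair $x=(s,a)$, and $d_0$ is the law of the initial root under the evaluation policy $\pi_e$.

For dynamics $P$, let $T_P(\cdot|x)$ be the law of the next root under $\pi_e$, and let $G_P(\cdot|x)$ be the law of the transition $(s,a,s')$. Kernels compose from left to right. The transition occupancy and the value are:

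$$F_P:=(1-\gamma)\sum_{t\ge0}\gamma^tT_P^tG_P,\qquad J:=H\int r\,\mathrm d(d_0F_{P^\star}).$$

**Off-policy evaluation.** Models $\widehat P$ and $\widehat r$ are estimated from logged data and then frozen. We write $\bar r$ for $\widehat r$ clipped to $[-R,R]$.

**Distances and the denoising loss.** We use $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ and $h^2(\mu,\nu)=1-\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$. They satisfy:

$$\mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le\mathrm{KL}\le\chi^2.\tag{1}$$

Distances between kernels are functions of the input $x$. The *excess denoising loss* is the KL divergence from the forward noising path of the target to the reverse path of the generator, averaged over roots (Anonymous, 2027, Appendix C.9). By data processing and (1), excess loss $\mathcal L$ implies $\mathbb E\,h^2\le\mathcal L/2$.

**Block Bellman targets.** BRD fits $F_0$ to $G_{\widehat P}$, fits $F_\ell$ to $\mathcal B_mF_{\ell-1}$ for $\ell=1,\dots,Q$, and returns $F_Q$. Here:

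$$\mathcal B_mF:=(1-\gamma)\sum_{t<m}\gamma^tT_{\widehat P}^tG_{\widehat P}+\gamma^mT_{\widehat P}^mF.$$

Its training roots follow $\beta_\lambda:=\lambda d_0+(1-\lambda)(1-\gamma^m)\sum_{i\ge0}\gamma^{mi}d_0T_{\widehat P}^{mi}$. A target uses at most one generator call and $c=(1-\gamma^m)H$ expected model calls. We allow any budget $c\in[1,H]$ and set $n:=H/c$, which equals $1/(1-\gamma^m)$ at the budget of BRD.

## 3 Discount Ladders

Section 3.1 describes how horizons compose, and Section 3.2 builds the training procedure. Section 3.3 gives the inequality that carries error between fits, and Section 3.4 states the guarantee.

### 3.1 The Target: A Semigroup of Horizons

For a Markov kernel $K$ on roots and a real number $b\ge1$, define:

$$\Phi_b(K):=\sum_{i\ge1}\frac1b\Big(1-\frac1b\Big)^{i-1}K^i.$$

Sampling from $\Phi_b(K)$ applies $K$ a geometric number of times with mean $b$. The following is a form of the identity behind $\gamma$-model rollouts (Janner et al., 2020).

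**Proposition 3.1 (Composition of horizons).** *For all $b,b'\ge1$:*

$$\Phi_{b'}(\Phi_b(K))=\Phi_{bb'}(K),\qquad F_P=\big((1-\gamma)I+\gamma\Phi_H(T_P)\big)G_P.$$

We write $d_+^P:=d_0\Phi_H(T_P)$. The true discounted root distribution is then $d^\star:=(1-\gamma)d_0+\gamma d_+^{P^\star}$.

### 3.2 Ladder Targets

**Schedule.** Fix a ratio $b>1$ and let $L:=\lceil\log_bn\rceil$. Put $n_{-1}:=H$ and, for $j=0,\dots,L$:

$$n_j:=\max\{nb^{-j},1\},\qquad b_j:=n_{j-1}/n_j.$$

Thus $b_0=c$, $n_L=1$, and $b_j\le b$ for $j\ge1$. Rung $j$ represents $H/n_j$ time steps on average.

> **Algorithm 1: Discount ladder**
>
> 1. Set $K_{-1}:=T_{\widehat P}$ and choose a root distribution $\rho$.
> 2. For $j=0,\dots,L$, fit a generator $K_j$ to the target $A_j:=\Phi_{b_j}(K_{j-1})$ on roots from $\rho$.
> 3. Return $\widehat F:=\big((1-\gamma)I+\gamma K_L\big)G_{\widehat P}$.
> 4. Draw $M$ independent transitions from $d_0\widehat F$, and let $\widehat J$ be $H$ times their mean reward under $\bar r$.

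**Cost.** A target for rung $0$ uses $c$ expected model calls. Each later target uses no model call and at most $b$ expected generator calls. A sample of $\widehat F$ uses one model call and at most one generator call.

**Diffusion fitting.** The denoiser generates only the future state, and the action is drawn from $\pi_e$. No target contains a copied conditioning coordinate, because step 3 emits the current transition in closed form. This device is suggested in Remark C.18 of Anonymous (2027), and it removes the error floor described there.

**Training and audit roots.** Fix *reference dynamics* $P\in\{\widehat P,P^\star\}$. We measure the error of rung $j$ under:

$$\alpha_j:=\frac1{n_j}d_0+\Big(1-\frac1{n_j}\Big)d_+^P.$$

These laws do not depend on the fitted generators. If $d_0\le C_\rho\rho$ and $d_+^P\le C_\rho\rho$, then $\alpha_j\le C_\rho\rho$ for every $j$.

For $P=\widehat P$, the choice $\rho=(d_0+d_+^{\widehat P})/2$ gives $C_\rho=2$. Like the roots of BRD, it is sampled by model rollouts. For $P=P^\star$, one can mix $d_0$ with logged roots that cover $d_+^{P^\star}$, and no root requires a rollout.

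### 3.3 Hellinger Structure Across Rungs

Each rung involves three processes. One follows the target, one follows the fit, and a reference process determines where their difference is measured. An ordinary chain rule involves only two. Applying the one in Lemma C.1 at every rung would double the inherited error each time, losing a factor $2^L\approx n$ when $b=2$.

Let $\mathsf Q,\mathsf R$ be laws of a sequence $(z_0,z_1,\dots)$ with the same law of $z_0$. Let their conditional kernels $\mathsf Q_i,\mathsf R_i$ be specified at every history $z_{<i}$. Define:

$$h_i:=h\big(\mathsf Q_i(\cdot|z_{<i}),\mathsf R_i(\cdot|z_{<i})\big),\qquad S:=\sum_{i\ge1}h_i^2.\tag{2}$$

**Theorem 3.2 (Three-law chain rule).** *For every law $\mathsf P$ on the same sequence space:*

$$\sqrt{h(\mathsf P,\mathsf R)}\le\sqrt{h(\mathsf P,\mathsf Q)}+\big(8\,\mathbb E_{\mathsf P}S\big)^{1/4}.$$

No absolute continuity is assumed. The new error is averaged under the reference law, and the inherited error has coefficient one. The inequality therefore telescopes over the rungs.

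### 3.4 Theoretical Guarantees

**Fitting errors.** For each rung, set:

$$\bar\delta_j:=\sup_xh(K_j,A_j),\qquad\delta_j^2:=\mathbb E_{\alpha_j}h^2(K_j,A_j),\qquad\varepsilon_j:=\mathbb E_{\alpha_j}\mathrm{TV}(K_j,A_j).$$

The two generative certificates are:

$$\mathcal E_h:=2\sqrt2\Big(\sum_{j=0}^Ln_j^{1/4}\delta_j^{1/2}\Big)^2,\qquad\mathcal E_{\rm TV}:=\sum_{j=0}^Ln_j\varepsilon_j.$$

**Model errors.** These are also averages:

$$\delta_{\rm dyn}^2:=\mathbb E_{d^\star}h^2(\widehat P,P^\star),\qquad\varepsilon_{\rm dyn}:=\mathbb E_{d^\star}\mathrm{TV}(\widehat P,P^\star),\qquad\varepsilon_r:=\mathbb E_{d^\star G_{P^\star}}|\bar r-r|.$$

**Theorem 3.3 (OPE guarantee).** *For arbitrary kernels $K_0,\dots,K_L$:*

$$\sup_xh(\widehat F,F_{\widehat P})\le\sum_{j=0}^L\sqrt{n_j}\,\bar\delta_j.\tag{3}$$

*With reference dynamics $\widehat P$:*

$$\big(\mathbb E_{d_0}h^2(\widehat F,F_{\widehat P})\big)^{1/2}\le\mathcal E_h,\qquad\mathbb E_{d_0}\mathrm{TV}(\widehat F,F_{\widehat P})\le\mathcal E_{\rm TV}.\tag{4}$$

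*With either reference dynamics, with probability at least $1-\zeta$ over the evaluation samples:*

$$|\widehat J-J|\le2RH\min\Big\{3\mathcal E_h+8\sqrt H\,\delta_{\rm dyn},\ \mathcal E_{\rm TV}+H\varepsilon_{\rm dyn}\Big\}+H\varepsilon_r+2RH\sqrt{\frac{\log(2/\zeta)}{2M}}.\tag{5}$$

**Corollary 3.4 (Square-root amplification).** *For $b\ge2$:*

$$\sum_j\sqrt{n_j}\,\bar\delta_j\le3.42\sqrt n\max_j\bar\delta_j,\qquad\mathcal E_h\le112\sqrt n\max_j\delta_j,\qquad\mathcal E_{\rm TV}\le2n\max_j\varepsilon_j.$$

*The first constant improves to $2$ for $b\ge4$, and the second to $8\sqrt2$ for $b\ge16$. If every fit has excess loss at most $\mathcal L$ under $\rho$, then $\mathcal E_h=O(\sqrt{C_\rho n\mathcal L})$.*

The second entry of the minimum in (5) has the form of the BRD bound, with averaged errors and at most a factor $2$ in the generative term. The first entry gives the improvement. At the budget of depth $m$, with $C_\rho=2$, the generative contribution to the value error changes in order as follows:

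$$\frac{R\sqrt{\mathcal L}}{(1-\gamma)(1-\gamma^m)}\quad\longrightarrow\quad\frac{R\sqrt{\mathcal L}}{(1-\gamma)\sqrt{1-\gamma^m}}.$$

On the left, $\mathcal L$ is the loss of the last BRD generator on the targets of one further sweep. On the right, it bounds the losses of the fits actually performed. The dynamics contribution $RH^{3/2}\delta_{\rm dyn}$ has the order already known for direct rollouts.

## 4 Optimality

**Training schemes.** A *program of cost $(c,b)$* is a randomized procedure with an input and an output in arbitrary spaces. It may sample the frozen model and earlier generators at adaptively chosen inputs. For every input, model, and choice of earlier generators, it makes at most $c$ model calls and $b$ generator calls in expectation.

A *scheme* is a finite list of such programs, chosen without knowledge of $\widehat P$. Each program but the last defines a target, whose fit becomes a generator. The last program samples $\widehat F$. A fit is *$\delta$-accurate* if it lies within Hellinger distance $\delta$ of its target at every input. Training roots affect only which fit is returned, so they need no separate role here.

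BRD and all mixtures of Bellman powers are schemes with $b=1$. The definition also allows compositions, auxiliary generators, and any number of rounds.

Let $\mathfrak M_h(\delta)$ be the infimum over schemes of the worst value of $\mathbb E_{d_0}\mathrm{TV}(\widehat F,F_{\widehat P})$ over models and $\delta$-accurate fits. Define $\mathfrak M_{\rm TV}(\varepsilon)$ in the same way for fits within total variation $\varepsilon$.

**Theorem 4.1 (Amplification–work relation).** *Let $n\ge12$ and $b\ge1$. Put $k:=\min\{n,1/(b-1)\}$ for $b\le2$, with $1/0=\infty$, and $k:=1$ for $b\ge2$. For all $\delta,\varepsilon>0$:*

$$\tfrac1{840}\min\{1,\sqrt{nk}\,\delta\}\le\mathfrak M_h(\delta)\le\min\{1,8\sqrt{nk}\,\delta\},$$

$$\tfrac1{24}\min\{1,n\varepsilon\}\le\mathfrak M_{\rm TV}(\varepsilon)\le\min\{1,3n\varepsilon\}.$$

*Both lower bounds hold on two-state MDPs, and also hold for the absolute bias of $\widehat J$ divided by $2RH$. The first holds even if every fit must satisfy $\mathrm{KL}(\text{target}\,\|\,\text{fit})\le18\delta^2$ at every input.*

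At $b=1$ we have $k=n$, so no sharper analysis of BRD could give Corollary 3.4. The second display shows that no scheme can beat order $n$ from total-variation accuracy alone. Both the additional generator calls and the finer measure of error are necessary.

**Proposition 4.2 (The leading constant).** *Let $0<\delta\le1/2$. Every scheme, for any $b$, has a model and $\delta$-accurate fits for which:*

$$\sup_xh(\widehat F,F_{\widehat P})\ge\delta\Bigg(\sqrt{\frac{n(1-\delta^2/2)}{1+4n\delta^2}}-1\Bigg).$$

*The ladder of ratio $b$ achieves at most $\delta\big(1+\sqrt n/(1-b^{-1/2})\big)$. Hence the optimal Hellinger error is $(1+o(1))\sqrt n\,\delta$ as $n,b\to\infty$ with $n\delta^2\to0$.*

The gap between the two methods grows when accuracy is known only on training roots.

**Proposition 4.3 (BRD under averaged fitting error).** *Let $n=1/(1-\gamma^m)\ge2$, $Q\ge\lceil n\rceil+1$, and $\delta>0$. There are a model and BRD iterates with $F_0=G_{\widehat P}$ such that:*

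$$\max_{1\le\ell\le Q}\mathbb E_\rho\,\mathrm{KL}(\mathcal B_mF_{\ell-1}\|F_\ell)\le2\delta^2,\qquad\mathbb E_{d_0}\mathrm{TV}(F_Q,F_{\widehat P})\ge\tfrac1{20}\min\{1,n^{3/2}\delta\}.$$

*This holds simultaneously for every $\rho=\beta_\lambda$ and for $\rho=(d_0+d_+^{\widehat P})/2$.*

At $\delta=n^{-3/2}$, BRD can therefore have constant error, while the ladder has error $O(1/n)$ with the same roots, fitting accuracy, and model budget.

## 5 Conclusion

The amplification of fitting error depends on calls to the generator as well as calls to the model. One generator call per target forces order $n$, and two suffice for order $\sqrt n$. The ladder attains this optimal order with logarithmically many fits, each accurate only on a fixed training distribution.

# Supplementary Materials

## A Limitations and Scope

**Regime.** The improvement concerns large $n$. At $\gamma=0.99$ and $m=64$, the main experimental setting of BRD, $n\approx2.1$ and our constants give no gain. We report no experiments.

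**Fitting errors.** We take the accuracy of each fit as given. We do not show that a particular network fits ladder targets as accurately as Bellman targets. The lower bounds use worst-case fits.

**Cost.** Budgets are expectations, as in the contraction–work relation for BRD. The ladder's call counts are geometric and have no hard cap. The cost of sampling training roots is not counted for either method.

**Theory.** The trade-off as $b\downarrow1$ is proved for uniform errors. For averaged errors, we prove the optimal order for $b\ge2$. Hellinger distance, like total variation, is uninformative for a continuous generator of deterministic dynamics.

## B Related Work

**Bootstrapped occupancy models.** The closest result is Theorem 3.5 of Anonymous (2027). We adopt its frozen model and its separation of generative, dynamics, reward, and sampling errors. Theorem 3.2 of that paper relates contraction to work among mixtures of Bellman powers. Our Theorem 4.1 bounds the error itself, over arbitrary sampling programs.

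**Composition across horizons.** Janner et al. (2020) and Thakoor et al. (2022) compose geometric horizon models to reach larger discounts. Farebrother et al. (2026) train with a consistency loss between discounts, whose target can call the generator twice. Chung et al. (2026) condition on the horizon and bootstrap one step at a time.

Doubling also appears in the Bellman–Newton operator (Blier et al., 2021), in progressive distillation (Salimans & Ho, 2022), and in recursive value learning with logarithmic bootstrap depth (Jeon & Lee, 2026). The ladder combines these ideas. To our knowledge, its square-root guarantee and the matching trade-off are new.

**Hellinger chain rules.** Bounds through the predictable sum (2), including stopping when that sum crosses a level, are classical (Kabanov et al., 1986; Dzhaparidze & Valkeila, 1990). Subadditivity up to an absolute constant appears in Foster et al. (2024b, Lemma D.2), following Jayram (2009). Lemma C.1 is of this known type, and we prove it to fix constants. Theorem 3.2 adds the third law without multiplying the inherited error.

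**Lower bounds.** Theorem 4.1 and Proposition 4.2 use Le Cam's two-point method. Proposition 4.3 exploits the difference between per-step and occupancy coverage, which Xie & Jiang (2020) study for fitted value iteration.

## C Detailed Theoretical Guarantees

**Organization.** Appendices C.1–C.3 prove the chain rules. Appendices C.4–C.6 prove the remaining results of Section 3. Appendices C.7–C.9 prove those of Section 4.

### C.1 Notation

We use (1) and the following standard facts. Both $h$ and TV are metrics and do not increase under a Markov kernel. Both $h^2$ and TV are jointly convex. For the joint law $\mu\otimes K$ of input and output:

$$h^2(\mu\otimes K,\mu\otimes K')=\mathbb E_\mu h^2(K,K').$$

Since the spaces are standard Borel, densities of two kernels with respect to their average can be chosen jointly measurable. Finite sequences are padded with a dummy symbol.

### C.2 Chain rules for two laws

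**Lemma C.1.** *In the setting of (2):*

$$h^2(\mathsf Q,\mathsf R)\le\tfrac12(\mathbb E_{\mathsf Q}S+\mathbb E_{\mathsf R}S),\tag{6}$$

$$h^2(\mathsf Q,\mathsf R)\le4\,\mathbb E_{\mathsf Q}S,\tag{7}$$

$$\mathrm{TV}(\mathsf Q,\mathsf R)\le\mathbb E_{\mathsf Q}\sum_i\mathrm{TV}(\mathsf Q_i,\mathsf R_i).\tag{8}$$

*Proof.* The densities of the first $i$ coordinates with respect to $(\mathsf Q+\mathsf R)/2$ form bounded martingales. By martingale convergence, it suffices to treat finite sequences.

Dominate step $i$ by $(\mathsf Q_i+\mathsf R_i)/2$. Let $a,a'$ be the two densities of $z_{<i}$, and let $u,u'$ be the two conditional densities of $z_i$.

*Step 1 (geometric mean).* Adding coordinate $i$ reduces the affinity $1-h^2$ by $\int\sqrt{aa'}\,h_i^2\le\frac12\int(a+a')h_i^2$. Summing gives (6).

*Step 2 (harmonic mean).* Let $B_i$ be the integral of the harmonic mean of the two densities of $z_{\le i}$. Then $B_0=1$, and $B_i$ is at most their affinity. Histories with $aa'=0$ contribute nothing to $B_{i-1}-B_i$. At other histories, use the identity:

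$$\frac{a'u+au'}{(a+a')^2}-\frac{uu'}{au+a'u'}=\frac{aa'(u-u')^2}{(a+a')^2(au+a'u')}.$$

Cauchy–Schwarz gives $(\sqrt u+\sqrt{u'})^2\le(au+a'u')(a+a')/(aa')$. Multiply the identity by $2aa'$ and integrate over $z_i$:

$$\frac{2aa'}{a+a'}-\int\frac{2aa'uu'}{au+a'u'}\le\frac{2aa'}{a+a'}\int(\sqrt u-\sqrt{u'})^2\le4a\,h_i^2.$$

Hence $B_{i-1}-B_i\le4\mathbb E_{\mathsf Q}h_i^2$, and summing gives (7).

*Step 3 (coupling).* Couple the two sequences maximally at each step while they agree. The first disagreement occurs at step $i$ with probability at most $\mathbb E_{\mathsf Q}\mathrm{TV}(\mathsf Q_i,\mathsf R_i)$. This gives (8). □

### C.3 The three-law chain rule

*Proof of Theorem 3.2.* Put $w:=h(\mathsf P,\mathsf Q)$ and $s:=\mathbb E_{\mathsf P}S$. We may assume $s<\infty$. Fix $\tau>0$.

*Step 1 (stopping).* The partial sum $S_i:=\sum_{l\le i}h_l^2$ is a function of $z_{<i}$. Let $\mathsf R^\tau$ use $\mathsf R_i$ when $S_i\le\tau$, and $\mathsf Q_i$ otherwise. For the pair $(\mathsf Q,\mathsf R^\tau)$, the sum (2) is:

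$$\sum_ih_i^2\mathbf 1\{S_i\le\tau\}\le f:=\min\{S,\tau\}.$$

By (7), $h(\mathsf Q,\mathsf R^\tau)\le2\sqrt{\mathbb E_{\mathsf Q}f}$.

*Step 2 (change of measure).* Write $\mathsf p,\mathsf q,\mathsf r,\mathsf r^\tau$ for densities under a common measure. Since $0\le f\le\tau$, the triangle inequality in $L^2$ gives:

$$\sqrt{\mathbb E_{\mathsf Q}f}\le\|\sqrt{f\mathsf p}\|_2+\sqrt\tau\,\|\sqrt{\mathsf q}-\sqrt{\mathsf p}\|_2\le\sqrt s+\sqrt{2\tau}\,w.$$

Therefore:

$$v:=h(\mathsf P,\mathsf R^\tau)\le w+2\sqrt s+\sqrt{8\tau}\,w.$$

*Step 3 (removing the stopping).* Let $B:=\{S>\tau\}$, so that $\mathsf P(B)\le s/\tau$. For a cylinder event $C$ and all large $i$, the laws $\mathsf R$ and $\mathsf R^\tau$ give the same mass to $C\cap\{S_i\le\tau\}$. Letting $i\to\infty$ shows that they agree on $B^c$. Thus:

$$\begin{aligned}h^2(\mathsf P,\mathsf R)&\le1-\int_{B^c}\sqrt{\mathsf p\mathsf r^\tau}=v^2+\mathsf P(B)+\int_B\sqrt{\mathsf p}\,(\sqrt{\mathsf r^\tau}-\sqrt{\mathsf p})\\&\le v^2+\mathsf P(B)+v\sqrt{2\mathsf P(B)}\le\big(v+\sqrt{\mathsf P(B)}\big)^2.\end{aligned}$$

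*Step 4 (choice of level).* We have shown $h(\mathsf P,\mathsf R)\le w+2\sqrt s+\sqrt{8\tau}\,w+\sqrt{s/\tau}$. Taking the infimum over $\tau$ gives:

$$h(\mathsf P,\mathsf R)\le w+2\sqrt s+2\sqrt w\,(8s)^{1/4}\le\big(\sqrt w+(8s)^{1/4}\big)^2.\qquad\square$$

### C.4 Geometric composition and thinning

*Proof of Proposition 3.1.* A geometric variable on $\{1,2,\dots\}$ with mean $b$ has generating function $\phi_b$ determined by $1/\phi_b(z)-1=b(1/z-1)$. Hence $\phi_{b'}\circ\phi_b=\phi_{bb'}$. So the sum of a geometric number, with mean $b'$, of independent geometric variables with mean $b$ is geometric with mean $bb'$. This is the first identity. The second follows by separating $t=0$ in the definition of $F_P$. □

Let $\mathrm{Path}_a(K)$ be the law of $(N,x_0,\dots,x_N)$, where $(x_i)$ is a $K$-chain started from $d_0$ and $N$ is an independent geometric variable with mean $a$. We regard it as a sequence with $z_0=(N,x_0)$.

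**Lemma C.2 (Thinning).** *For $a,b\ge1$, there is a Markov kernel, not depending on $K$, that maps $\mathrm{Path}_{ab}(K)$ to $\mathrm{Path}_a(\Phi_b(K))$.*

*Proof.* As above, represent $N=\tau_1+\dots+\tau_{N'}$ with independent geometric variables, $N'$ of mean $a$ and each $\tau_i$ of mean $b$. Given the input path, draw $(N',\tau_1,\dots,\tau_{N'})$ from its conditional law given $N$. Return $(N',x_0,x_{\tau_1},x_{\tau_1+\tau_2},\dots,x_N)$. The sampling times are independent of the chain, so the Markov property gives the stated law. □

The definition of $\Phi_a$ also gives:

$$\sum_{i\ge0}(1-1/a)^iK^i=I+(a-1)\Phi_a(K),\qquad\sum_{i\ge0}(1-1/a)^iK^{i+1}=a\,\Phi_a(K).\tag{9}$$

For $j=-1,\dots,L$, let $K_j^P:=\Phi_{H/n_j}(T_P)$ be the exact rung. Let $\nu_j$ be the expected counting measure of $x_0,\dots,x_{N-1}$ under $\mathrm{Path}_{n_j}(K_j^P)$. By (9) and Proposition 3.1:

$$\nu_j=d_0+(n_j-1)d_+^P,\qquad\nu_jK_j^P=n_jd_+^P.\tag{10}$$

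In particular, $\nu_j=n_j\alpha_j$ for $j\ge0$, and $\nu_{-1}=Hd^\star$ when $P=P^\star$.

### C.5 Propagation along the ladder

Define:

$$\mathsf P^{(j)}:=\mathrm{Path}_{n_j}(K_j^P),\qquad\mathsf Q^{(j)}:=\mathrm{Path}_{n_j}(A_j),\qquad\mathsf R^{(j)}:=\mathrm{Path}_{n_j}(K_j).$$

For $j\ge-1$, put $w_j:=h(\mathsf P^{(j)},\mathsf R^{(j)})$ and $e_j(x):=\mathrm{TV}(K_j,K_j^P)(x)$. Since $n_L=1$:

$$w_L^2=\mathbb E_{d_0}h^2\big(K_L,\Phi_H(T_P)\big).$$

**Proposition C.3.** *For any initial root law $d_0$:*

$$w_L\le w_{-1}+\sum_j\sqrt{n_j}\,\bar\delta_j,\qquad\sqrt{w_L}\le\sqrt{w_{-1}}+\sqrt{\mathcal E_h},\qquad\mathbb E_{d_0}e_L\le\mathcal E_{\rm TV}+\int e_{-1}\,\mathrm d\nu_{-1}.$$

*Proof. Step 1 (inherited error).* One thinning kernel maps $\mathsf P^{(j-1)}$ to $\mathsf P^{(j)}$ and $\mathsf R^{(j-1)}$ to $\mathsf Q^{(j)}$. Hence $h(\mathsf P^{(j)},\mathsf Q^{(j)})\le w_{j-1}$.

*Step 2 (uniform error).* For the pair $(\mathsf Q^{(j)},\mathsf R^{(j)})$, the sum (2) is $S=\sum_{i<N}h^2(A_j,K_j)(x_i)\le N\bar\delta_j^2$. Both laws give $N$ mean $n_j$. By (6) and the triangle inequality, $w_j\le w_{j-1}+\sqrt{n_j}\,\bar\delta_j$. Sum over $j$.

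*Step 3 (averaged error).* By (10), $\mathbb E_{\mathsf P^{(j)}}S=n_j\delta_j^2$. Theorem 3.2 gives:

$$\sqrt{w_j}\le\sqrt{w_{j-1}}+(8n_j\delta_j^2)^{1/4}.$$

The increments sum to $\sqrt{\mathcal E_h}$.

*Step 4 (total variation).* Apply (8) to chains with kernels $K_{j-1}^P$ and $K_{j-1}$, started at $x$ and stopped at a geometric time of mean $b_j$. Their endpoints have laws $K_j^P(\cdot|x)$ and $A_j(\cdot|x)$. By (9) and the triangle inequality:

$$e_j\le\mathrm{TV}(K_j,A_j)+\big(I+(b_j-1)K_j^P\big)e_{j-1}.$$

By (10), $\nu_j\big(I+(b_j-1)K_j^P\big)=d_0+(b_jn_j-1)d_+^P=\nu_{j-1}$. Hence $\int e_j\,\mathrm d\nu_j\le n_j\varepsilon_j+\int e_{j-1}\,\mathrm d\nu_{j-1}$. Sum over $j$ and use $\nu_L=d_0$. □

### C.6 The end-to-end OPE bound

*Proof of Theorem 3.3. Step 1 (frozen model).* For $P=\widehat P$, we have $w_{-1}=0$ and $e_{-1}=0$. By Proposition 3.1, convexity, and data processing, the distance from $\widehat F$ to $F_{\widehat P}$ at any root is at most that from $K_L$ to $\Phi_H(T_{\widehat P})$. This holds for both $h$ and TV. Proposition C.3 gives (4). Applied to point masses $d_0$, it gives (3).

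*Step 2 (dynamics).* By (7), (8), and (10), the laws $\mathrm{Path}_H(T_{P^\star})$ and $\mathrm{Path}_H(T_{\widehat P})$ satisfy:

$$h\le2\sqrt H\,\delta_{\rm dyn},\qquad\mathrm{TV}\le H\varepsilon_{\rm dyn}.\tag{11}$$

Their endpoint laws $d_+^{P^\star}$ and $d_+^{\widehat P}$ obey the same bounds. For either reference dynamics, it follows that:

$$h(d_0K_L,d_+^{P^\star})\le2\mathcal E_h+4\sqrt H\,\delta_{\rm dyn},\qquad\mathrm{TV}(d_0K_L,d_+^{P^\star})\le\mathcal E_{\rm TV}+H\varepsilon_{\rm dyn}.\tag{12}$$

For $P=\widehat P$, this is Proposition C.3 and the triangle inequality through $d_+^{\widehat P}$. For $P=P^\star$, that proposition gives $w_L\le2w_{-1}+2\mathcal E_h$, where (11) bounds $w_{-1}$. Its third inequality applies with $\int e_{-1}\,\mathrm d\nu_{-1}\le H\varepsilon_{\rm dyn}$.

*Step 3 (last transition).* We have $d_0\widehat F=((1-\gamma)d_0+\gamma d_0K_L)G_{\widehat P}$ and $d_0F_{P^\star}=d^\star G_{P^\star}$. Comparing both with $d^\star G_{\widehat P}$ gives:

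$$\mathrm{TV}(d_0\widehat F,d_0F_{P^\star})\le\gamma\,\mathrm{TV}(d_0K_L,d_+^{P^\star})+\varepsilon_{\rm dyn}.$$

By (12) and $\gamma H+1=H$, this is at most $\mathcal E_{\rm TV}+H\varepsilon_{\rm dyn}$. By (1) and $\varepsilon_{\rm dyn}\le\sqrt2\,\delta_{\rm dyn}$, it is also at most:

$$\sqrt2\big(2\mathcal E_h+5\sqrt H\,\delta_{\rm dyn}\big)\le3\mathcal E_h+8\sqrt H\,\delta_{\rm dyn}.$$

*Step 4 (reward and sampling).* The means of $\bar r$ under the two laws differ by at most $2R$ times their total variation. Replacing $\bar r$ by $r$ under the true law costs at most $\varepsilon_r$. By Hoeffding's inequality, the sample mean deviates by at most $2R\sqrt{\log(2/\zeta)/(2M)}$ with probability at least $1-\zeta$. Multiplying by $H$ gives (5). □

*Proof of Corollary 3.4.* For $p>0$, summing a geometric series gives:

$$\sum_{j=0}^Ln_j^p\le\frac{n^p}{1-b^{-p}}+1.\tag{13}$$

The final $1$ can be dropped if $b^p\le2$, because then $\sum_{j\ge L}(nb^{-j})^p\ge1/(b^p-1)\ge1=n_L^p$. The left side of (13) is nonincreasing in $b$. The stated constants follow from $b=2$ with $p\in\{1/2,1/4,1\}$, from $(b,p)=(4,1/2)$, and from $(b,p)=(16,1/4)$. Finally, $\alpha_j\le C_\rho\rho$ gives $\delta_j^2\le C_\rho\mathcal L/2$. □

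### C.7 The amplification–work relation

*Proof of the upper bounds in Theorem 4.1. Step 1 (first rung).* Put $V:=\Phi_c(T_{\widehat P})$. Fit $V$, and then repeatedly fit $\Gamma K$ for the current generator $K$, where:

$$\Gamma K:=\tfrac1kV+\big(1-\tfrac1k\big)VK.$$

These targets have cost $(c,1)$, and $\Gamma$ fixes $\Phi_k(V)=\Phi_{ck}(T_{\widehat P})$. By convexity, $\Gamma$ contracts uniform Hellinger distance by $\sqrt{1-1/k}\le1-1/(2k)$, and uniform total variation by $1-1/k$. After enough rounds, the generator is within $3k\delta$ of this fixed point in the Hellinger case. In the total-variation case it is within $2k\varepsilon$.

*Step 2 (remaining rungs).* Use this generator as $K_0$ in a ladder with $n_0=n/k$. If $k=n$, no further rung is needed. Otherwise use the ratio $b':=1+1/k\le\min\{b,2\}$. By (13) without its final term:

$$\sum_{j\ge1}\sqrt{n_j}\le\frac{\sqrt{n/k}}{\sqrt{b'}-1}\le(1+\sqrt2)\sqrt{nk},\qquad\sum_{j\ge1}n_j\le\frac{n/k}{b'-1}=n.$$

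In the Hellinger case, (3) bounds the total-variation error by $\sqrt2(4+\sqrt2)\sqrt{nk}\,\delta\le8\sqrt{nk}\,\delta$. In the other case, (4) bounds it by $3n\varepsilon$. □

The lower bound moves each fit slightly toward the fit for another model.

**Lemma C.4 (Hellinger interpolation).** *For laws $\mu,\nu$ and $0\le t\le1/2$, there is a law $\xi$ with:*

$$h^2(\xi,\nu)\le(1-t)h^2(\mu,\nu),\qquad h(\mu,\xi)\le2t\,h(\mu,\nu),\qquad\mathrm{KL}(\mu\|\xi)\le18\,h^2(\mu,\xi).$$

*If $\mu,\nu$ are kernels, so is $\xi$.*

*Proof.* Let $f,g$ be the square roots of their densities. Put $y:=(1-t)f+tg$ and $z:=y/\|y\|_2$, and give $\xi$ the density $z^2$. Note that $0<\|y\|_2\le1$.

First, $\langle z,g\rangle\ge\langle y,g\rangle=1-(1-t)h^2(\mu,\nu)$. Second:

$$\|z-f\|_2\le(1-\|y\|_2)+\|y-f\|_2\le2\|y-f\|_2=2t\|f-g\|_2.$$

Third, $z\ge f/2$, so $\chi^2(\mu\|\xi)=\int(f-z)^2(1+f/z)^2\le9\|f-z\|_2^2=18h^2(\mu,\xi)$. The construction is measurable in the input. □

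*Proof of the lower bounds in Theorem 4.1. Step 1 (models).* Fix $\theta\in(0,1]$. There is one action. The chain starts in state $0$, and state $1$ is absorbing. In model $i\in\{0,1\}$, it leaves state $0$ with probability $q_i:=(1+i\theta)/H$.

The occupancy of the event $B:=\{s=0\}$ is $1/(1+\gamma Hq_i)$. Since $H\ge n\ge12$, we have $\gamma\ge1/2$, and the two occupancies differ by:

$$\frac{\gamma\theta}{(1+\gamma)(1+\gamma+\gamma\theta)}\ge\frac{\gamma\theta}{(1+\gamma)(1+2\gamma)}\ge\frac\theta6.$$

We construct fits for which the two outputs are within $\theta/12$ in total variation. One output then misses the occupancy of $B$ by at least $\theta/24$. With $P^\star=\widehat P$ and the known reward $r=R(2\mathbf 1_B-1)$, its absolute value bias is at least $2RH\theta/24$.

A single call to model $1$, compared with model $0$, has:

$$\mathrm{TV}\le\frac\theta H,\qquad\mathrm{KL}\le\frac{(\theta/H)^2}{q_0(1-q_0)}\le\frac{2\theta^2}H,\qquad h^2\le\frac{\theta^2}H.\tag{14}$$

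We view a program as a sequence in which $z_0$ is its random seed and $z_i$ is the answer to its $i$th call. Its output is a function of this sequence. Under model $0$, let every fit be exact, and call these fits $K_\ell^0$.

*Step 2 (identical fits).* Suppose the fits under model $1$ are also $K_\ell^0$. Then only model calls differ. By (8), (14), and the KL chain rule, the two output laws of every program satisfy:

$$\mathrm{TV}\le\theta/n,\qquad2h^2\le\mathrm{KL}\le2\theta^2/n.$$

In particular, the final outputs are within $\theta/12$.

Taking $\theta=\min\{1,n\varepsilon\}$ proves the total-variation bound. For the Hellinger bound, take $\theta:=\min\{1,\sqrt{nk}\,\delta/35\}$. If $k<600$, then $\theta^2/n\le\delta^2$, so these fits are admissible and the bound follows.

*Step 3 (gradual erasure).* Let $k\ge600$, so that $b\le1+1/k$. With the same $\theta$, put:

$$t:=\frac{300}k\le\frac12,\qquad D^2:=\frac{\theta^2k}{299n}.$$

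We construct fits $K_\ell^1$ under model $1$ with $h^2(K_\ell^1,K_\ell^0)\le(1-t)D^2$ at every input. Suppose all earlier fits satisfy this, and let $A_\ell^1$ be the next target. By (6), (14), and $b(1-t)\le1-299/k$:

$$h^2(A_\ell^1,K_\ell^0)\le\frac{\theta^2}n+b(1-t)D^2\le D^2.\tag{15}$$

Define $K_\ell^1$ by applying Lemma C.4 to $(A_\ell^1,K_\ell^0)$. This preserves the induction hypothesis, and:

$$h(A_\ell^1,K_\ell^1)\le2tD=\frac{600\,\theta}{\sqrt{299\,nk}}\le\frac{35\,\theta}{\sqrt{nk}}\le\delta.$$

The KL error is at most $18\delta^2$. Bound (15) also applies to the final program. Since $k\le n$, its two output laws are within $\sqrt2D\le\theta\sqrt{2/299}<\theta/12$ in total variation. □

### C.8 The leading constant

*Proof of Proposition 4.2.* The upper bound is (3) combined with (13).

For the lower bound, let states be finite bit strings, starting from the empty string. Put $\eta:=\delta^2/c\le1/4$ and $\varphi:=\arccos(1-\eta)<\pi/4$. In model $\sigma\in\{-1,0,1\}$, each step appends an independent bit with mean $\sin^2(\pi/4+\sigma\varphi)$.

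Under all three models, return the exact fits for model $0$. A call to model $\pm1$ has squared Hellinger distance $\eta$ from a call to model $0$. By (6), the fits are $\delta$-accurate. Also by (6), the final outputs under models $\pm1$ are each within $\delta$ of the output under model $0$, hence within $2\delta$ of each other.

One bit under model $1$ has affinity $a:=\cos2\varphi=1-2\eta(2-\eta)$ with one bit under model $-1$. The transition at time $t$ records exactly $t+1$ bits. At the initial root, the occupancies therefore satisfy:

$$h^2(F_+,F_-)=1-(1-\gamma)\sum_{t\ge0}\gamma^ta^{t+1}=\frac{H(1-a)}{1+\gamma H(1-a)}\ge\frac{4n\delta^2(1-\delta^2/2)}{1+4n\delta^2}.$$

By the triangle inequality, one of the two errors is at least $h(F_+,F_-)/2-\delta$. □

### C.9 Block Bellman iteration under averaged error

*Proof of Proposition 4.3. Step 1 (model).* There is one action, and states are pairs $(t,\sigma)\in\{0,1,\dots\}\times\{\pm1\}$. The chain starts at $x_0=(0,1)$. Each step increases $t$ by one and draws a fresh fair sign.

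Let $u$ be the sign of the next state in a transition, and write $u\cdot W$ for a measure $W$ multiplied by $u$. Call a measure *balanced* if flipping that sign leaves it unchanged. The occupancy and the exact iterates $U_\ell:=\mathcal B_m^\ell G_{\widehat P}$ are balanced at every root.

*Step 2 (fits).* Put $g:=\gamma^m=1-1/n$, $p:=\lceil n\rceil$, and $a:=\min\{\sqrt n\,\delta,1/(3n)\}$. Then $pa\le1/2$. For $i=1,\dots,p$, let $\psi_{Q-i}(x)$ be the indicator that $x$ has time $mi$. Let all other $\psi_\ell$ vanish, and define:

$$F_\ell(\cdot|x):=(\mathcal B_mF_{\ell-1})(\cdot|x)+a\,\psi_\ell(x)\;u\cdot U_\ell(\cdot|x).$$

By induction, $F_\ell=U_\ell+u\cdot W_\ell$, where $W_0=0$ and:

$$W_\ell=gT_{\widehat P}^mW_{\ell-1}+a\psi_\ell U_\ell.$$

Each $W_\ell$ is balanced. Since $gT_{\widehat P}^mU_{\ell-1}\le U_\ell$ and only $p$ sweeps are perturbed, $0\le W_\ell\le paU_\ell\le U_\ell/2$. Thus $F_\ell$ is a probability kernel with $F_\ell\ge U_\ell/2$.

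*Step 3 (training error).* By (1), $\mathrm{KL}(\mathcal B_mF_{\ell-1}\|F_\ell)(x)\le2a^2\psi_\ell(x)$. Each root law in the statement gives mass at most $1/n$ to any single positive time. The averaged KL error is therefore at most $2a^2/n\le2\delta^2$.

*Step 4 (final error).* The mean of $u$ is zero under the occupancy. Under $F_Q(\cdot|x_0)$, it equals the mass of $W_Q(\cdot|x_0)$:

$$a\sum_{i=1}^pg^i=a\,n\,g\,(1-g^p)\ge\tfrac12(1-e^{-1})\,an.$$

Since $|u|=1$, the total variation is at least half of this. Finally, $an=\min\{n^{3/2}\delta,1/3\}$ and $(1-e^{-1})/12>1/20$. □
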